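# A SHARP BOUND ON MODEL SELECTION VIA CROSS VALIDATION WITH A GIVEN BIAS

Claude

*Autonomous unpublished manuscript*

Multifold cross validation raises the chance of selecting the true model by overestimating the prediction error of the larger models. We determine the best possible terms of this exchange for nested normal linear models. Suppose that a criterion is the residual sum of squares plus any quadratic form in the full-model residuals, and that its bias grows by at most $(\alpha-2)\sigma^2$ per superfluous variable, where $\alpha\ge2$. At every sample size, its chance of selecting the true model is at most the limiting chance for the FPE criterion with constant $\alpha$. The same bound holds asymptotically for bounded signed combinations of validation scores on large, well balanced subsamples, and delete-$d$ cross validation with random splits attains it. The bound is false for $\alpha=1.9$. It is also false in all-subsets selection, where, for orthogonal designs with many superfluous variables, the best probability for invariant quadratic criteria with this bias tends to $\mathbf P(\chi_1^2\le1)$. The proofs use the numerical values of eight one-dimensional integrals and three series.

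*Key words and phrases.* Bias correction, cross validation, Ehrhard's inequality, FPE criterion, model selection, quadratic forms.

## 1. Introduction.

Cross validation (CV) is asked both to estimate prediction error and to identify a model. The two tasks conflict. Leave-one-out CV is nearly unbiased, but it behaves like AIC [Stone (1977)]. Its limiting chance of selecting the true model from a long nested list is therefore only about 0.712 [Shibata (1976), Woodroofe (1982)]. Zhang (1993) found that deleting a fraction $\lambda$ of the data has the effect of the final prediction error (FPE) criterion with constant $(2-\lambda)/(1-\lambda)$. He observed that the chance of correct selection and the bias increase together.

We ask whether this bias has to be paid. There are many ways in which one might try to avoid it. One can correct the bias by subtracting other validation scores [Burman (1989), Arlot (2008)], combine different deletion sizes, or estimate the penalty from the residuals. Such devices make the penalty random, and the randomness can be arranged to be favorable most of the time.

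Earlier work does not seem to decide the question. Shao (1993) and Yang (2007) study the splitting ratios that make CV consistent. Yang (2005) shows that consistency is incompatible with minimax-rate estimation of the regression function. Efron (2004) and Arlot and Lerasle (2016) compare criteria through their variances. Variance alone cannot give the answer: in Section 4 we add noise of mean zero to a criterion and increase its chance of selecting the true model.

Let
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I),$$
where $X$ is a fixed $n\times K$ matrix of rank $K<n$. Model $k$ uses the first $k$ columns, which form the matrix $X_k$, and has residual sum of squares $\mathrm{RSS}_k$. The smallest correct model is $k_0$, and $m=K-k_0\ge1$ variables are superfluous. Let $e$ be the residual vector of the full model, and put $\hat\sigma^2=\|e\|^2/(n-K)$.

A criterion is a sequence of statistics $C_k$, and $\hat k$ denotes any minimizer. The expected total squared error of model $k$ in predicting an independent copy of $Y$ is $\mathbf E\,\mathrm{RSS}_k+2k\sigma^2$. Hence the condition
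$$\mathbf E(C_{k_0+i}-C_{k_0})\le(\alpha-1)\,i\sigma^2,\qquad i=1,\dots,m,\tag{1.1}$$
says that the bias of the criterion grows by at most $(\alpha-2)\sigma^2$ per superfluous variable. Every unbiased criterion satisfies (1.1) with $\alpha=2$.

Throughout, $G,U,U_j,Z_j$ are independent standard normal variables and $S_i=Z_1^2+\dots+Z_i^2$. Define
$$q_m(\alpha)=\mathbf P(S_i\le\alpha i,\ i=1,\dots,m),\qquad \kappa=\mathbf P(\chi_1^2\le1)\approx0.6827.$$
The number $q_m(\alpha)$ is the limiting probability of correct selection for the FPE criterion $\mathrm{RSS}_k+\alpha k\hat\sigma^2$. It is also the probability given by Corollary 1 of Zhang (1993).

We show that, for $\alpha\ge2$, this probability is an upper bound over two large classes of criteria satisfying (1.1). The margin is narrow. A very noisy quadratic penalty achieves the probability $\kappa$ whatever its mean, and $q_\infty(2)$ exceeds $\kappa$ by less than 0.03.

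Section 2 proves the underlying inequality and a finite-sample bound for quadratic penalties. Section 3 treats combinations of validation scores. Section 4 gives the counterexamples and the corresponding bound for all-subsets selection. Section 5 discusses the scope of the results.

## 2. Basic results.

A *centered form* is a quadratic form in finitely many $U_j$, minus its mean. We write $\Phi,\phi$ for the standard normal distribution function and density, and $g_i$ for the $\chi_i^2$ density. The following known facts will be used.

* For standard Gaussian measure $\nu$, nonempty convex sets $A,B$ and $0<\theta<1$,
$$\Phi^{-1}\nu(\theta A+(1-\theta)B)\ge\theta\Phi^{-1}\nu(A)+(1-\theta)\Phi^{-1}\nu(B)$$
[Ehrhard (1983)].
* An integrable convex function $V$ of a normal vector satisfies $\mathbf P(V>\mathbf EV)\le1/2$ [Kwapień (1994)].
* Centered forms are self-decomposable, hence unimodal [Yamazato (1978)]. Convolution with a log-concave density preserves unimodality [Ibragimov (1956)].
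* With $q_0=1$, we have $\sum_m q_m(\alpha)x^m=\exp\sum_i\mathbf P(\chi_i^2\le\alpha i)x^i/i$ [Sparre Andersen (1954)].

For $\alpha>1$, the last identity gives
$$q_m'(\alpha)=\sum_{i=1}^m g_i(\alpha i)\,q_{m-i}(\alpha),\qquad q_m(\alpha)\downarrow q_\infty(\alpha)=\exp\Big\{-\sum_{i\ge1}\frac{\mathbf P(\chi_i^2>\alpha i)}i\Big\}.\tag{2.1}$$
The first twenty terms of $\sum\mathbf P(\chi_i^2>2i)/i$ and of $\sum g_i(2i)$ add up to 0.3390 and 0.3986. Since $(\log g_i)'\le-1/4$ beyond $2i$, Stirling's formula gives
$$\mathbf P(\chi_i^2>2i)\le4g_i(2i)\le(\pi i)^{-1/2}\,2^{i/2}\exp(-i/2).$$
The remainders are thus below 0.002 and 0.009, and
$$0.711<q_\infty(2)<0.713,\qquad \sum_{i\ge1}g_i(2i)<0.41.\tag{2.2}$$

We compare the selection problem with a single fixed distribution. Put $\mu=2.95$, $y_0=3.5^2$ and
$$\rho(x)=\begin{cases}\sqrt x,&x\ge1,\\(1+x)/2,&x<1,\end{cases}\qquad\qquad\Psi(x)=\Phi(\rho(x)-\mu).$$
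Then $\Psi(y_0)=\Phi(0.55)=0.7088\ldots$.

The density $\psi=\Psi'$ is positive, bounded, continuous and log-concave. Indeed, it is a normal density on $x<1$, the function $(\log\psi)'$ jumps downward at 1, and $(\log\psi)''=(2-\mu\sqrt x)/(4x^2)<0$ for $x>1$. Since $\rho$ is concave,
$$\Psi(y_0+t)\le\Phi(0.55+t/7)\qquad\text{for all }t.\tag{2.3}$$

The first lemma replaces $m$ perturbations of the boundary by one.

**LEMMA 1.** *For $\alpha\ge2$ and $m\ge1$, there are $y\ge y_0$ and $\pi_1,\dots,\pi_m\ge0$ such that $\Psi(y)=q_m(\alpha)$ and, for all real $t_1,\dots,t_m$,*
$$\mathbf P(S_i\le\alpha i+t_i,\ i\le m)\le\Psi\Big(y+\sum_i\pi_it_i\Big).$$

**PROOF.** By the triangle inequality and Ehrhard's inequality,
$$\Lambda(r_1,\dots,r_m)=\Phi^{-1}\mathbf P(\sqrt{S_i}\le r_i,\ i\le m)$$
is concave on $(0,\infty)^m$. It is also nondecreasing. Put $z=\Phi^{-1}(q_m(\alpha))$, so that $z>0.55$ by (2.2). A supporting hyperplane at $r_i=\sqrt{\alpha i}$ provides $w_i\ge0$ with
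$$\Lambda(r)\le z+\sum_iw_i\Big(\frac{r_i}{\sqrt{\alpha i}}-1\Big).\tag{2.4}$$
Differentiating along the ray through this point gives $W:=\sum w_i=2\alpha q_m'(\alpha)/\phi(z)$.

We claim that
$$W\le z+\mu.\tag{2.5}$$
The function $\ell(r)=\Phi^{-1}(q_m(r^2))$ is concave, so $r\ell'(r)-\ell(r)$ is nonincreasing. Its value at $r=\sqrt\alpha$ is $W-z$. It is therefore enough to prove (2.5) for $\alpha=2$.

Let $\tau$ be the first $i$ with $S_i>\alpha i$. The event $\{\tau=i\}$ is a fixed subset of $\mathbb R^i$ dilated by $\sqrt\alpha$. Differentiating its Gaussian measure and summing over $i\le m$, we get
$$2\alpha q_m'(\alpha)=\mathbf E(S_\tau-\tau;\ \tau\le m).$$
Take $\alpha=2$. By (2.1) and (2.2), this quantity increases with $m$ to $4q_\infty(2)\sum g_i(2i)<1.17$. On $\{m<\tau<\infty\}$ we have $S_\tau-\tau>\tau\ge2$. Hence
$$4q_m'(2)\le1.17-2\{q_m(2)-q_\infty(2)\}<2.6-2\Phi(z).$$
Here $0.55<z<1.01$, because $q_m(2)\le q_1(2)<\Phi(1.01)$.

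The function $(z+\mu)\phi(z)+2\Phi(z)$ has derivative $\phi(z)\{3-z(z+\mu)\}$. Its minimum on $[0.55,1.01]$ is therefore at an endpoint, and both endpoint values exceed 2.61. Thus $4q_m'(2)\le(z+\mu)\phi(z)$, which is (2.5).

Now put $V=z+\mu$, $y=V^2$ and $\pi_i=Vw_i/(\alpha i)$. We may assume that all $\alpha i+t_i>0$, since otherwise the probability is zero. Take $r_i=\sqrt{\alpha i+t_i}$ in (2.4). Jensen's inequality, with the nonnegative weights $V-W,w_1,\dots,w_m$, gives
$$\Lambda(r)+\mu\le V-W+\sum_iw_i\sqrt{1+\frac{t_i}{\alpha i}}\le\Big(y+\sum_i\pi_it_i\Big)^{1/2}\le\rho\Big(y+\sum_i\pi_it_i\Big).\qquad\square$$

The next lemma identifies the most favorable noise. Its method is to differentiate in the coefficients and locate the mode after adding exponential variables. This method comes from Bock, Diaconis, Huffer and Perlman (1987) and Székely and Bakirov (2003). See Hallman (2024) for its use with indefinite forms.

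**LEMMA 2.** *Let $\xi$ be independent of the $U_j$ and have a positive, bounded, continuous, log-concave density. For $a\ge0$ and $b\in\mathbb R^N$, not both zero, put*
$$L=a\xi+\sum_jb_j(U_j^2-1),\qquad P(a,b)=\mathbf P(L\le0).$$
*Maximize $P$ over all such pairs, or over those with $a=0$. In either case the maximum is attained. At a maximizer, either all $b_j\le0$ or exactly one $b_j$ is nonzero.*

**PROOF.** The function $P$ is continuous and invariant under positive scaling. So the maximum is attained, and it is at least $\kappa$. Fix a maximizer. Let $E_1,E_2$ be independent standard exponential variables, independent of $L$. Write $f,f_s,f_{s,t}$ for the densities of $L$, $L+sE_1$ and $L+sE_1+tE_2$.

Near the argument 0 and near the maximizing $b$, these densities are jointly continuous in the argument and in $b,s,t$. There are three cases.

* If $a>0$, this follows from the continuity and boundedness of the density of $\xi$.
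* If at least three $b_j$ are nonzero, it follows by Fourier inversion.
* Otherwise $\sum b_j\ne0$, because two opposite coefficients would give $P=1/2<\kappa$. In polar coordinates, each variable is $RA-\sum b_j$, where $R$ is chi-square and $A$ is bounded and independent of $R$. The assertion follows because $\mathbf P(Ru\le x)$ is smooth in $(u,x)$ for $x\ne0$.

Moreover, $f$ is unimodal, and $f(0)>0$ because $0<P<1$.

Weighting by $U_j^2$ changes the law of $U_j^2$ into $\chi_3^2$, which is the law of $U_j^2+2E_1$. Consequently
$$\partial P/\partial b_j=f(0)-f_{2b_j}(0).\tag{2.6}$$

Suppose that $s=2b_j\ne0$, so that $f_s(0)=f(0)$. We show that 0 is a mode of $f_s$. By reflection we may take $s>0$. Almost everywhere $sf_s'=f-f_s$, which has the sign of
$$\omega(x)=\int_{-\infty}^x\{f(x)-f(u)\}\exp(u/s)\,du.$$
Let $x_0$ be a mode of $f$. Up to $x_0$, the function $\omega$ is nonnegative, and it is positive wherever $f$ is. Beyond $x_0$ it is nonincreasing. Since $\omega(0)=0$, it follows that $x_0<0$, that $\omega\ge0$ to the left of 0, and that $\omega\le0$ to the right. Thus 0 is a mode of $f_s$. As $f_s$ is integrable,
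$$f_{s,t}(0)=\mathbf Ef_s(-tE_2)<f_s(0)\qquad\text{for every }t\ne0.\tag{2.7}$$

Partial fractions in the characteristic functions give
$$t(f_t-f_s)=(s-t)(f_s-f_{s,t}).\tag{2.8}$$
If $s=2b_i$ and $t=2b_j$ are both nonzero, the left side vanishes at 0, and (2.7) forces $s=t$. So all nonzero coefficients are equal.

Suppose that two of them are positive, and replace them by $b_i+h$ and $b_j-h$. By (2.6) and (2.8), with all quantities evaluated at the new coefficients,
$$\frac{dP}{dh}=\frac{s-t}t\{f_s(0)-f_{s,t}(0)\}.$$
By (2.7) and continuity, this is positive for small $h>0$. That contradicts maximality. $\square$

When all $b_j\le0$, the centered form $T=\sum b_j(1-U_j^2)$ is convex. The case $a=0$ of Lemma 2 and Kwapień's theorem therefore show that
$$\mathbf P(T\ge0)\le\kappa\qquad\text{for every nonzero centered form }T.\tag{2.9}$$

It remains to examine a family with one parameter.

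**LEMMA 3.** *For all $c\ge0$, we have $J(c):=\mathbf E\Psi(y_0+c(1-U^2))\le\Psi(y_0)$.*

**PROOF.** *The range $c\le1.9$.* By (2.3), $J(c)\le I(c/7)$, where $I(b)=\mathbf E\Phi(0.55+b(1-U^2))$. It suffices to show that $I'(b)<0$ for $0<b\le0.275$. Put $x=0.55+b$ and $V=b\chi_3^2$, and note that $x\ge3b$. Integration by parts gives
$$I'(b)=-2b\,\mathbf E\{(x-V)\phi(x-V)\}.$$
Let $M_1,M_2$ be the first two moments of $V$ after its law is reweighted by $\phi(x-V)$. The gamma identity $\mathbf E(V-3b)g(V)=2b\,\mathbf EVg'(V)$ yields
$$M_1-3b=2b(xM_1-M_2)<2bM_1(x-M_1).$$
If $M_1\ge x$, this gives $M_1<3b\le x$, a contradiction. Hence $M_1<x$, and $I'(b)<0$.

*The range $c\ge25$.* Let $R=G+\mu$. The variable $\xi=R^2-(1-R)_+^2$ has distribution $\Psi$. Thus $J(c)=\mathbf EH(1+(y_0-\xi)/c)$, where $H$ is the $\chi_1^2$ distribution function. Since $H$ is concave on $[0,\infty)$ and zero elsewhere,
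$$H(1+x)\le\kappa+\phi(1)\max(x,-2).$$
Also,
$$\mathbf E\max(y_0-\xi,-50)=y_0-\mu^2-1+\mathbf E(1-R)_+^2+\mathbf E(\xi-y_0-50)_+<2.6,$$
because $y_0-\mu^2-1=2.5475$ and each of the last two terms is below 0.01. Therefore $J(c)\le\kappa+2.6\,\phi(1)/25<0.708$.

*The range $1.9\le c\le25$.* We first show that
$$t\psi(y_0+t)+t^2\psi'(y_0+t)\ge-\tfrac12\qquad(y_0+t\ne1).\tag{2.10}$$
Put $r=\rho(y_0+t)$, $v=r-\mu$ and $w=t\rho'(y_0+t)$. The left side equals $\phi(v)(w-w^2h)$, where $h=v+1/r$ if $r>1$ and $h=v$ if $r<1$.

If $t\ge0$, then $0\le w\le v-0.55$ and $h\le v+0.3$. So $\phi(v)w^2h\le v^3\phi(v)<1/2$.

If $t<0$, put $u=-w$. Since $\phi<0.4$, it suffices to show that $u+u^2h\le5/4$. For $r\le2.25$ we have $h\le-1/4$, and then $u+u^2h\le1$. For $2.25\le r\le3.5$ we have $0\le u\le1.6$ and
$$r=\sqrt{u^2+y_0}-u,\qquad 1/r=\big(\sqrt{u^2+y_0}+u\big)/y_0.$$
Thus $h$ is convex in $u$, and its values at 0 and 1.6 give $h\le0.84-0.68u$. The maximum of $u+0.84u^2-0.68u^3$ over $u\ge0$ is below 1.24. This proves (2.10).

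The second derivative of $J$ with respect to $\log c$ is the expectation of the left side of (2.10) at $t=c(1-U^2)$. Hence, for $c_1\le c\le c_2$,
$$J(c)\le\max\{J(c_1),J(c_2)\}+\tfrac1{16}\log^2(c_2/c_1).\tag{2.11}$$
Table 1 lists the integrals $J(c)=2\int_0^\infty\Psi(y_0+c-cu^2)\phi(u)\,du$, evaluated by the trapezoidal rule.

**TABLE 1.** *Values of $J$, and upper bounds for the last term of (2.11) on the interval to the next grid point*

| $c$ | 1.9 | 2.8 | 4.5 | 7 | 10 | 14 | 19 | 25 |
|---|---|---|---|---|---|---|---|---|
| $J(c)$ | 0.696 | 0.691 | 0.687 | 0.690 | 0.694 | 0.698 | 0.700 | 0.699 |
| Last term | 0.0095 | 0.0141 | 0.0123 | 0.0080 | 0.0071 | 0.0059 | 0.0048 | |

Even if each tabulated value of $J$ is increased by 0.002, (2.11) gives $J(c)<0.708<\Psi(y_0)$ throughout the range. $\square$

The three lemmas combine into the inequality on which our bounds rest. No restriction is placed on the size of the forms or on the dependence among them.

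**THEOREM 1.** *Let $\alpha\ge2$, and let $T_1,\dots,T_m$ be centered forms in a normal vector independent of $Z_1,\dots,Z_m$. Then*
$$\mathbf P(S_i\le\alpha i+T_i,\ i\le m)\le q_m(\alpha).$$

**PROOF.** Condition on the $T_i$ and apply Lemma 1. Since $\sum\pi_iT_i$ is a centered form, it suffices to prove that
$$\mathbf E\Psi(y+T)\le\Psi(y)\tag{2.12}$$
for every centered form $T$ and every $y\ge y_0$.

First let $y=y_0$. Diagonalize $T$ as $\sum b_j(1-U_j^2)$, and apply Lemma 2 with $\xi+y_0$ distributed as $\Psi$. The left side of (2.12) is $P(1,b)$, so we need only bound $P$ at a maximizer.

If the maximizer has $a=0$, then $P\le\kappa<\Psi(y_0)$ by (2.9). Otherwise scale it so that $a=1$. The case of a single positive coefficient is Lemma 3. In the remaining case $T$ is convex, and Kwapień's theorem applied to $G+T/7$ gives $\mathbf E\Phi(T/7)\le1/2$. The function $u\mapsto\Phi(0.55+\Phi^{-1}(u))$ is increasing and concave. By (2.3) and Jensen's inequality,
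$$\mathbf E\Psi(y_0+T)\le\mathbf E\Phi(0.55+T/7)\le\Phi(0.55).$$

For general $y$, write
$$\frac{\mathbf E\Psi(y+T)-\Psi(y)}{\psi(y)}=\int_0^\infty\frac{\psi(y+t)}{\psi(y)}\mathbf P(T>t)\,dt-\int_{-\infty}^0\frac{\psi(y+t)}{\psi(y)}\mathbf P(T<t)\,dt.$$
By log-concavity, the first integral is nonincreasing in $y$ and the second is nondecreasing. So (2.12) extends to all $y\ge y_0$. $\square$

**COROLLARY 1.** *Let*
$$C_k=\mathrm{RSS}_k+e^tA_ke+a_k,\tag{2.13}$$
*where the symmetric matrices $A_k$ and the numbers $a_k$ are nonrandom and may depend on $X$ and $\sigma$. If (1.1) holds with $\alpha\ge2$, then $\mathbf P(\hat k=k_0)\le q_m(\alpha)$ for every $n$ and every design.*

**PROOF.** The variables $(\mathrm{RSS}_{k_0}-\mathrm{RSS}_{k_0+i})/\sigma^2$ have the joint law of the $S_i$ and are independent of $e$. By (1.1), the corresponding differences of penalties, divided by $\sigma^2$, are at most $\alpha i+T_i$ for centered forms $T_i$ in $e/\sigma$. Apply Theorem 1. $\square$

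The class (2.13) contains $C_p$ and FPE with any quadratic estimate of variance based on $e$. It also contains sandwich and bootstrap covariance penalties that are quadratic in $e$. The matrices $A_k$ may be indefinite and unrelated to one another.

## 3. Combinations of cross validation criteria.

Let $K,k_0$ and $\sigma$ be fixed as $n\to\infty$. Let $\mathcal S_n$ be a family of subsets of $\{1,\dots,n\}$ that includes the whole sample. Write $\lambda_s=|s|/n$, and let $\hat\beta_{t,k}$ be the least squares estimate in model $k$ from the cases in $t$. For a fixed real $\gamma$ and real weights $w=w_n$, consider
$$C_k=\sum_{s,t\in\mathcal S_n}\frac{w(s,t)}{\lambda_s}\,\|Y_s-X_{s,k}\hat\beta_{t,k}\|^2+\gamma k\hat\sigma^2.\tag{3.1}$$
Training and test sets may overlap, weights may be negative, and the number of terms is unrestricted. Sets drawn independently of the errors are handled by conditioning. Put $\Gamma_s=(X^tX)^{-1/2}X_s^tX_s(X^tX)^{-1/2}$.

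**ASSUMPTION A.** The weights sum to 1, $\sum|w(s,t)|$ is bounded, and $\min_{s\in\mathcal S_n}\lambda_s$ is bounded away from zero.

**ASSUMPTION B.** $\max_{s,t\in\mathcal S_n}\|\Gamma_{s\cap t}-\lambda_{s\cap t}I\|\to0$.

Zhang (1993) imposes a condition like B on all subsets of size $d\sim\lambda n$. For $K\ge2$ and $\lambda<1$ this cannot hold, because it forces most of the rank-one matrices $x_ix_i^t$ to be close to one positive definite matrix. We therefore impose balance only on the sets used, and we verify directly that the bound is attained.

Let $h_n$ be the largest leverage in the full model. For $N$ independent random subsets of size $d$ and their complements, the entries of $\Gamma_{s\cap t}$ and the numbers $\lambda_{s\cap t}$ have variance $O(h_n)$. By Chebyshev's inequality, Assumption B holds in probability if $N^2h_n\to0$.

Define
$$\alpha_n=1+\gamma+\sum_{s,t}w(s,t)\Big(\frac1{\lambda_t}-\frac{2\lambda_{s\cap t}}{\lambda_s\lambda_t}\Big).$$
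For $r$-fold CV and for repeated learning-testing with deletion fraction $\lambda$, this is $(2-\lambda)/(1-\lambda)$. For Burman's corrected versions it is 2.

**THEOREM 2.** *Let $\alpha\ge2$.*

*(i) Under Assumptions A and B, the criterion (3.1) satisfies*
$$\mathbf E(C_{k_0+i}-C_{k_0})=(\alpha_n-1)\,i\sigma^2+o(1),\qquad i\le m.$$
*If $\limsup\alpha_n\le\alpha$, then $\limsup\mathbf P(\hat k=k_0)\le q_m(\alpha)$.*

*(ii) Part (i) also holds for iid errors from any fixed distribution with mean zero and variance $\sigma^2$, provided that $|\mathcal S_n|$ is bounded and $h_n\to0$.*

*(iii) Let the errors be normal, and let the distance from $X\beta$ to each model $k<k_0$ tend to infinity. Use repeated learning-testing with $N$ random test sets of size $d$, where $d/n\to\lambda\in(0,1)$, $N\to\infty$ and $N^2h_n\to0$. Then $\mathbf P(\hat k=k_0)\to q_m(\alpha)$ with $\alpha=\lim\alpha_n=(2-\lambda)/(1-\lambda)$.*

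**PROOF.** Take $\sigma=1$. Orthonormalize the columns of $X$ in their given order. This affects neither the fitted values nor Assumption B. For $j\le m$, put
$$\zeta_j(s)=\lambda_s^{-1}\sum_{l\in s}x_{l,k_0+j}\,\varepsilon_l,\qquad \Xi_j=\sum_{s,t}w(s,t)\{2\zeta_j(s)\zeta_j(t)-\zeta_j(t)^2\}.$$
For $k\ge k_0$, the squared norm in (3.1) equals
$$\|\varepsilon_s\|^2-2b^tX_{s,k}^t\varepsilon_s+b^tX_{s,k}^tX_{s,k}b,\qquad b=(X_{t,k}^tX_{t,k})^{-1}X_{t,k}^t\varepsilon_t.$$
The two Gram matrices are uniformly close to $\lambda_sI$ and $\lambda_tI$, and $\mathbf E\|X_{s,k}^t\varepsilon_s\|^2\le K$. Hence
$$C_{k_0+i}-C_{k_0}=\sum_{j\le i}(\gamma-\Xi_j)+R_i,\qquad\mathbf E|R_i|\to0.\tag{3.2}$$

Let $\varepsilon_1^*,\dots,\varepsilon_m^*$ be independent $N(0,I_n)$ vectors. Define $\Xi_j^*$ in the same way as $\Xi_j$, using
$$\zeta_j^*(s)=\lambda_s^{-1}n^{-1/2}\sum_{l\in s}\varepsilon_{jl}^*.$$
The covariances of the $\zeta$'s and of the $\zeta^*$'s are bounded, and they differ uniformly by $o(1)$. By Wick's formula and Assumption A, each joint moment of $(\Xi_j)$ differs by $o(1)$ from that of $(\Xi_j^*)$.

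Both vectors consist of Gaussian quadratic forms with bounded second moments. Their moment generating functions are thus uniformly bounded near zero, and their subsequential limit laws are determined by moments. It follows that the two vectors have the same limit laws along subsequences. In case (ii), the same conclusion follows from the Lindeberg–Feller theorem, applied along subsequences on which the weights and all $\lambda_{s\cap t}$ converge.

Now $\Xi_j^*=\varepsilon_j^{*t}B\varepsilon_j^*$ for a single symmetric matrix $B$, and
$$\operatorname{tr}B=\mathbf E\,\Xi_j^*=1+\gamma-\alpha_n.$$
Together with (3.2), this gives the formula for the mean.

At the unit vector $n^{-1/2}(1,\dots,1)^t$, every $\zeta_j^*(s)$ equals 1, and the form takes the value $\sum w=1$. So the largest eigenvalue $a$ of $B$ is at least 1. Separating the corresponding coordinate, we obtain
$$\gamma-\Xi_j^*=\alpha_n-1-a(Z_j^2-1)+aT_j',\tag{3.3}$$
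where the $T_j'$ are centered forms independent of all the $Z$'s.

Fix $\eta>0$, and take $n$ so large that $\alpha_n\le\alpha+\eta$. If $\sum_{j\le i}(\gamma-\Xi_j^*)>-\eta$ for all $i$, then (3.3) and $a\ge1$ give
$$S_i\le(\alpha+2\eta)i+\sum_{j\le i}T_j'\qquad\text{for all }i.$$
By Theorem 1, this event has probability at most $q_m(\alpha+2\eta)$. By (3.2) and the equality of the limit laws, $\limsup\mathbf P(\hat k=k_0)\le q_m(\alpha+2\eta)$. Letting $\eta\to0$ proves (i) and (ii).

For (iii), let $t$ be the complement of $s$ and put $p=\sqrt{(n-d)/d}$. We can write $\zeta_j^*(s)=Z_j-pU_{js}$ and $\zeta_j^*(t)=Z_j+U_{js}/p$. Here $Z_j$ now denotes the value of $\zeta_j^*$ on the whole sample, and $U_{js}$ is standard normal and independent of it. Then $\Xi_j^*$ is the average over the $N$ test sets of
$$Z_j^2-2pZ_jU_{js}-(2+p^{-2})U_{js}^2.$$
The pairwise overlaps of the test sets tend uniformly to $\lambda^2$ in probability, so the correlations among the $U_{js}$ tend to zero. Hence $\Xi_j^*=Z_j^2-\alpha+o_p(1)$.

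Finally, let $k<k_0$, and let $\Delta$ be the distance from $X\beta$ to model $k$. Expanding the squared norms as above, with the omitted signal included, gives $C_k-C_{k_0}=\Delta^2(1+o_p(1))+O_p(\Delta+1)$. Thus the probability of underfitting tends to zero. $\square$

The comparison with the next larger model needs neither balance nor asymptotics.

**THEOREM 3.** *Let $C_k=\sum_sv_s\|Y_s-X_{s,k}\hat\beta_{s^c,k}\|^2$, where all training matrices have full rank, $v_s\ge0$, and $\sum_{s\ni l}v_s=1$ for every case $l$. Suppose that the errors are normal and that (1.1) holds for $i=1$ with $\alpha\ge2$. Then, for every $n$ and every design,*
$$\mathbf P(\hat k\ne k_0)\ge\mathbf P(\chi_1^2>\alpha).$$

**PROOF.** The difference $D=C_{k_0}-C_{k_0+1}$ is a quadratic form in $Y$. It does not change when a vector from model $k_0$ is added, so $D(Y)=D(\varepsilon)$.

Let $u$ be a unit vector in model $k_0+1$ that is orthogonal to model $k_0$. Then $C_{k_0+1}(u)=0$. By the deletion formula [Zhang (1993), Lemma 1], the validation residual of $u$ in model $k_0$ is $(I-H_s)^{-1}u_s$, where $H_s$ is a principal block of the hat matrix. Its norm is at least $\|u_s\|$. Hence $D(u)\ge1$, and the largest eigenvalue $a$ of $D$ is at least 1.

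Decompose $D$ as in (3.3). The event $D\le0$ then implies
$$Z_1^2\le1+(\alpha-1)/a+T\le\alpha+T$$
for a centered form $T$ independent of $Z_1$. Apply Theorem 1 with $m=1$. $\square$

Theorem 3 covers leave-one-out CV, complete delete-$d$ CV and $r$-fold CV with any partition.

## 4. Smaller penalties and all-subsets selection.

We now allow a model to be any subset $M$ of the covariates. The true model $M_0$ is the support of $\beta$, and $m=K-|M_0|$. Choose a unit vector $v$ orthogonal to the columns of $X$, and define
$$C_M=\mathrm{RSS}_M+|M|\Big[\alpha\hat\sigma^2+\sqrt n\,\{\hat\sigma^2-(v^te)^2\}\Big].\tag{4.1}$$
This criterion has the form (2.13). Its mean is exactly that of FPE, for all $\beta$ and $\sigma$.

**THEOREM 4.** *Let $K,\beta,\sigma,\alpha$ be fixed, let $m\ge1$, and let $X^tX/n$ have a positive definite limit. In both nested and all-subsets selection, (4.1) selects the true model with probability tending to $\kappa$.*

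**PROOF.** The quantity in square brackets is $\sqrt n\,\sigma^2(1-U^2)+O_p(1)$, where $U=v^te/\sigma$. Omitting a true variable increases the residual sum of squares by an amount of order $n$. Adding superfluous variables decreases it by $O_p(1)$. So, apart from events of vanishing probability, the true model is selected when $U^2<1$, and it loses to the full model when $U^2>1$. $\square$

The series in (2.1) gives $q_\infty(1.9)\approx0.681$, which is less than $\kappa$. Thus Theorem 1 and Corollary 1 are false for $\alpha=1.9$ and large $m$.

In all-subsets selection with orthogonal columns, the limiting probability for FPE is $q_1(\alpha)^m$, which tends to zero as $m$ grows. For $\alpha=2$, the exactly unbiased criterion (4.1) does better as soon as $m\ge3$. The next theorem shows that (4.1) is essentially the best possible for large $m$. Here the criteria need not have the form (2.13).

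**THEOREM 5.** *Let the columns of $X$ be orthogonal and let $\alpha\ge2$. Suppose that each $C_M$ is a quadratic form in $Y$, is unchanged when a vector from model $M$ is added to $Y$, and satisfies*
$$\mathbf EC_M=\mathbf E\,\mathrm{RSS}_M+\alpha|M|\sigma^2\qquad\text{for all }\beta\text{ and }\sigma.$$
*Then, as $m\to\infty$, the minimizer $\hat M$ over all subsets satisfies*
$$\mathbf P(\hat M=M_0)\le\kappa+O\big((\log m)^{-1/5}\big),$$
*where the implied constant depends only on $\alpha$.*

**PROOF.** Take $\sigma=1$ and number the superfluous variables $1,\dots,m$. Let $Z$ be the vector of coordinates of $Y$ along their normalized columns, and let $\mathbf U$ be the vector of coordinates of $e$. By invariance, $D_j=C_{M_0\cup\{j\}}-C_{M_0}$ is a quadratic form in $(Z,\mathbf U)$. The identity for the means determines its block in $Z$ and its trace. Thus
$$D_j=\alpha-Z_j^2+N_j,\qquad N_j=Z^tL_j\mathbf U+T_j,$$
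where $L_j$ is a matrix and $T_j$ is a centered form in $\mathbf U$. Correct selection requires $D_j\ge0$ for all $j$. Put $x^2=\log m$ and $b=(\log m)^{2/5}$, and assume that $x^2\ge2\alpha$.

Suppose first that $\mathbf EN_j^2>b^2$ for some $j$. Then the centered form $T=D_j-(\alpha-1)$ has variance greater than $b^2$. A polynomial of degree two in normal variables satisfies $\mathbf P(|T|\le\delta(\mathbf ET^2)^{1/2})\le c_0\sqrt\delta$, with $c_0$ absolute [Carbery and Wright (2001)]. By (2.9),
$$\mathbf P(D_j\ge0)\le\kappa+c_0\sqrt{\alpha/b},$$
which is the required bound.

Suppose next that $\mathbf EN_j^2\le b^2$ for all $j$. Given $Z_j$, the term of $N_j$ containing $Z_j$ is orthogonal to the others. Therefore $\mathbf E(N_j^2\mid Z_j)\le b^2\max(1,Z_j^2)$. On $\{|Z_j|>x\}$, it follows that
$$\mathbf P(D_j\ge0\mid Z_j)\le\mathbf P(N_j\ge Z_j^2/2\mid Z_j)\le4b^2/x^2.$$
Let $p=\mathbf P(|Z_1|>x)$. Let $A$ count the indices with $|Z_j|>x$, and let $B$ count those among them with $D_j\ge0$. Then $A$ is binomial with mean $mp$, and $\mathbf EB\le4mpb^2/x^2$. Correct selection implies $A=B$. By the inequalities of Chebyshev and Markov, its probability is at most
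$$\mathbf P(A<mp/2)+\mathbf P(B\ge mp/2)\le\frac4{mp}+\frac{8b^2}{x^2}.$$
Since $mp$ is of order $\sqrt{m/\log m}$, this is $O((\log m)^{-1/5})$. $\square$

## 5. Discussion.

Figure 1 of Zhang (1993) plots the probability of correct selection against the deletion fraction $\lambda$. Our results show that these curves are also upper limits. If a bias of $\sigma^2\lambda/(1-\lambda)$ per superfluous variable is tolerated, no criterion covered by Corollary 1 or Theorem 2 lies above them. In particular, a bias correction within these classes gives up everything that deleting more observations had gained. Its limiting probability of correct selection is at most $q_m(2)$, the value for leave-one-out CV, which decreases from 0.843 to 0.712 as $m$ grows.

Some restriction on the form of the criterion is necessary. Let $A$ be an event of probability $1/n$ determined by $e/\|e\|$, and hence independent of $\hat\sigma^2$. The penalty $k\hat\sigma^2\{2+\sqrt n(1-n1_A)\}$ gives an exactly unbiased criterion that is consistent in the setting of Theorem 4. A quadratic form cannot hide its bias on a rare event in this way, as (2.9) shows. Neither this criterion nor (4.1) is meant for practical use.

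Two questions are left open. The infimum of the $\alpha_0$ such that Theorem 1 holds for all $\alpha\ge\alpha_0$ and all $m$ lies between 1.9 and 2, and we have not determined it. Also, for $m\ge2$ we have not proved the bound $q_m(\alpha)$ for arbitrary quadratic criteria, which may contain products of fitted coefficients and residuals. Theorem 2 handles the products that arise from combinations of validation scores. For CV on unbalanced designs, Theorem 3 gives only the bound $q_1(\alpha)$.
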